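\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Stability of Polynomial Projections]{Stability of Polynomial Projections for Operator Learning with Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how small the norm of a projection of $L^p_\mu$ onto the polynomials of degree at most $n$ can be made, for an arbitrary compactly supported measure $\mu$. Let $1<p<\infty$ and $\theta=|1/2-1/p|$. On the real line we show that there is always a positive weight whose orthogonal projection has norm $O((\log n)^{\theta})$, where Lewis' theorem gives $O(n^\theta)$. Moreover, for a generic measure every projection has norm at least $c(\log n)^{\theta/2}$ for infinitely many $n$. For $p\ne2$, therefore, no choice of weight or graded basis extends the theorem of M.~Riesz to all measures. In $d\ge2$ variables we prove that the worst case order is exactly $n^{(d-1)\theta}$. We also find the exact worst case order of the least squares projection on $\ell^p$-valued functions, which on the line is $(\log n)^\theta$. As an application, we obtain convergence of projected fixed point equations without uniformly bounded projections.
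\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An operator learning model represents a map between function spaces through finitely many coordinates. In a projection method these coordinates come from a projection on a finite dimensional subspace, and an operator equation is replaced by its projected version. The norm of the projection measures both the amplification of errors in the data and the loss with respect to best approximation.

Zappala \cite{Zap} proposed to work in $L^p_\mu$, for a finite measure $\mu$ on a compact subset of $\R^d$, and to project on polynomials that are orthogonal with respect to a learnable weight $\rho$, possibly of variable sign. The $L^p$ approximation theorem and the fixed point theorem of \cite{Zap} assume that these projections are uniformly bounded. We can formulate the underlying problem as follows. Given $\mu$ and $p$, can stability always be obtained by choosing the weight well? If not, how much is lost?

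Let $\Pi_n$ be the space of real polynomials of total degree at most $n$, and put
\[
\theta=\Big|\frac12-\frac1p\Big|,\qquad 1<p<\infty .
\]
For Jacobi weights, the ranges of uniform boundedness are due to Pollard \cite{Pol} and Muckenhoupt \cite{Muc}. M\'at\'e, Nevai and Totik \cite{MNT} gave necessary conditions for general weights. These results concern a prescribed orthogonal system, and do not exclude that a different projection is stable. On spheres of dimension at least two, Marzo \cite{Mar} used symmetrization and Fefferman's ball multiplier theorem to exclude stable projections for $p\neq2$. Symmetry is also the basis of the recent computations of projection constants in \cite{Def}. Liu and Shen \cite{LS} study stable recovery for operator learning through the uniform approximation property, where the range may be enlarged and need not consist of polynomials. For an arbitrary measure, the best bound that we know in the literature is that of Lewis \cite{Lew}. It holds for every finite dimensional subspace of $L^p$, and gives $(\dim\Pi_n)^\theta\asymp n^{d\theta}$.

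In the present article we answer the first question negatively, already on the line, and we obtain two-sided bounds for the second. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\resizebox{\textwidth}{!}{\begin{tabular}{||c|c|c|c|c||}
\hline
Problem & Variables & Upper bound & Lower bound & Theorems\\
\hline
Best projection on $L^p_\mu$ & $d=1$ & $(\log n)^{\theta}$ & $(\log n)^{\theta/2}$ & \ref{thm:upper}, \ref{thm:lower}\\
\hline
Best projection on $L^p_\mu$ & $d\ge2$ & $n^{(d-1)\theta}$ & $n^{(d-1)\theta}$ & \ref{thm:upper}, \ref{thm:lower}\\
\hline
Least squares on $L^2_\nu(\ell^p)$ & $d=1$ & $(\log n)^{\theta}$ & $(\log n)^{\theta}$ & \ref{thm:vector}\\
\hline
Least squares on $L^2_\nu(\ell^p)$ & $d\ge2$ & $n^{(d-1)\theta}$ & $n^{(d-1)\theta}$ & \ref{thm:vector}\\
\hline
\end{tabular}}
\medskip
\caption{Worst case norms over all measures, up to constants depending on $p$ and $d$. In the first two rows, the upper bounds are attained with positive weights, and the lower bounds hold for all projections onto $\Pi_n$.}\label{tab}
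\end{table}

The upper bound on the line cannot be obtained by interpolating between $L^2$ and a bound for Lebesgue constants. The latter are at least of order $\log n$ on an interval, so interpolation gives at best $(\log n)^{2\theta}$. Our main tool is instead a weak type inequality with constant $\sqrt{\log n}$, valid for the orthogonal polynomials of every measure. Its proof follows the scheme of the nonhomogeneous Calder\'on--Zygmund theory of Nazarov, Treil and Volberg \cite{NTV}. We replace Euclidean balls by $O(\log n)$ scales of balls adapted to the measure, and kernel estimates by a rank bound for commutators. The passage from this inequality to a weight is a change of density argument in the spirit of Weis \cite{Wei} and Rubio de Francia \cite{RdF}.

The lower bounds come from finding badly complemented subspaces as limits of polynomial spaces. On the line we find a martingale version of Rosenthal's space \cite{Ros}. In several variables we find the Hadamard example of Sobczyk \cite{Sob}, through a degeneration of the kind used in Viro's patchworking \cite{Vir}.

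Section~\ref{sec:weak} contains the weak type inequality, and Section~\ref{sec:weights} the construction of the weights. In Section~\ref{sec:lower} we prove the lower bounds and show that they hold for generic measures. Section~\ref{sec:vector} treats vector valued functions, and Section~\ref{sec:fixed} projected equations. In Section~\ref{sec:end} we state what remains open.

\section{Weak Type Estimates for Orthogonal Projections}\label{sec:weak}

By affine invariance we may suppose that all measures are supported in $S=[0,1]^d$. Measures are finite and positive, functions are real valued, and $n\ge2$. A measure $\nu$ is \emph{$n$-admissible} if no nonzero element of $\Pi_n$ vanishes $\nu$-a.e. In that case $P=P^\nu_n$ denotes the orthogonal projection of $L^2_\nu$ onto $\Pi_n$, and $K(x,y)$ its kernel. In this section $\|\cdot\|$ is the norm of $L^2_\nu$. We set
\[
b_n=\log n\quad(d=1),\qquad b_n=n^{d-1}\quad(d\ge2).
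\]

\begin{definition}
Let $W\in C(S)$ be positive. A nonnegative $\Psi\in C(S)$ is a \emph{weak majorant} for $(\nu,W)$ if
\begin{equation}\label{eq:weak}
t\int_{\{|Pf|>tW\}}W^2\,d\nu\le\int|f|\Psi\,d\nu\qquad(f\in L^1_\nu,\ t>0).
\end{equation}
\end{definition}

By density it suffices to verify \eqref{eq:weak} for continuous $f$. We want to find a weak majorant with $\|\Psi\|\le C\sqrt{b_n}\|W\|$, and we begin with the line.

For $z$ in the upper half plane and $x,y\in\R$, let
\[
\delta_z(x,y)=\frac{\im z\,|x-y|}{|x-z|\,|y-z|}
=\frac12\Big|\frac{x-z}{x-\bar z}-\frac{y-z}{y-\bar z}\Big| .
\]
This is a metric with values in $[0,1]$. For a finite, possibly empty, set $Z$ we obtain a pseudometric $d_Z=(\sum_{z\in Z}\delta_z^2)^{1/2}$.

\begin{lemma}\label{lem:balls}
There is an absolute constant $\gamma>0$ with the following property. For every probability measure $\sigma$ on $\R$ without atoms there are sets $Z_0\subset Z_1\subset\cdots$, with $\#Z_k\le2^{k+1}$, such that the open balls of $d_k=d_{Z_k}$ satisfy
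\begin{equation}\label{eq:volume}
\sigma(B_k(y,R))\le e^{\gamma R^2}2^{-k}\qquad(y\in\R,\ R\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T\subset\R$ be finite. We order it by the farthest point rule of \cite{Gon}. Thus $t_1$ is arbitrary, $\ell_1=\infty$, and $t_j$ maximizes the distance from $\{t_1,\dots,t_{j-1}\}$, this distance being $\ell_j$. The numbers $\ell_j$ are nonincreasing. Put $Z=\{t_j+i\ell_j:j\ge2\}$.

If $t<t'$ belong to $\mathcal T$ and $r=t'-t$, then there is $z\in Z$ such that
\begin{equation}\label{eq:pole}
r/4<\im z\le 3r/2,\qquad |x-z|\le3r\quad(x\in[t,t']).
\end{equation}
Indeed, every point of $\mathcal T$ is within $r/4$ of some $t_j$ with $\ell_j>r/4$. The two points so obtained from $t$ and $t'$ are distinct and at most $3r/2$ apart. The later of the two gives $z$.

Let now $x_0<\dots<x_M$, with $M\ge2$, lie in different components of $\R\setminus\mathcal T$. Form $\mathcal T_1$ by taking one point of $\mathcal T$ between each two consecutive $x_j$. If $\mathcal T_j$ has at least two points, divide its convex hull into eight equal intervals, and let $\mathcal T_{j+1}$ be the part of $\mathcal T_j$ in a most populated one. The process ends with a singleton $\mathcal T_{h+1}$, and $M\le8^h$.

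The diameters $r_j$ of the sets $\mathcal T_j$ satisfy $r_{j+1}\le r_j/8$. Hence the points $z_1,\dots,z_h$ that \eqref{eq:pole} assigns to the convex hulls of $\mathcal T_1,\dots,\mathcal T_h$ are distinct. The convex hull of $\mathcal T_h$ contains one of the $x_j$, which we call $x$. One of $x_0,x_M$, which we call $x'$, satisfies $|x-x'|\ge r_1/2$. Then $|x-z_j|\le3r_j$ and $|x'-z_j|\le7|x-x'|$, so that $\delta_{z_j}(x,x')\ge1/84$ for $j\le h$. It follows that $h\le84^2d_Z(x,x')^2$.

Consequently a $d_Z$-ball of radius $R\ge1$ meets at most $e^{\gamma R^2}$ components of $\R\setminus\mathcal T$, with $\gamma$ absolute. For each $j\ge0$ we apply this to $2^j-1$ points that divide $\R$ into intervals of $\sigma$-measure $2^{-j}$. We let $Z_k$ be the union of the resulting sets for $j\le k$.
\end{proof}

The pseudometrics $d_k$ increase with $k$, and this gives a covering property of Vitali type. Consider a family of balls $B_k(y,R)$ with a common $R$ and with $k\le N$. Select a maximal disjoint subfamily, proceeding in order of increasing $k$. Every ball of the family meets a selected ball $B_{k'}(y',R)$ with $k'\le k$, and is therefore contained in $B_{k'}(y',3R)$. In both applications below the balls carry a mass bounded from below, so the selected family is finite.

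\begin{theorem}\label{thm:line}
Let $d=1$, let $\nu\ne0$ be absolutely continuous, and let $W\in C(S)$ be positive. Then $(\nu,W)$ has a positive weak majorant with $\|\Psi\|\le C\sqrt{\log n}\,\|W\|$, where $C$ is absolute.
\end{theorem}

\begin{proof}
By homogeneity we assume that $\sigma=W^2\nu$ is a probability measure, and we apply Lemma~\ref{lem:balls} to it. Let $N=\lceil\log_2(n+1)\rceil$ and $m=\lceil41\gamma\rceil$.

\emph{Step 1: the majorant.} Let $Q_k(x)=\prod_{z\in Z_k}|x-z|^{2m}$, and let $\mathcal R_k$ be the space of functions $q/Q_k$, where $q$ is a polynomial with $\deg q\le\deg Q_k$. If $p_j$ are the orthonormal polynomials of $\nu$, put
\[
\mathcal H_k=p_n\mathcal R_k+p_{n+1}\mathcal R_k .
\]
Then $\dim\mathcal H_k\le C2^k$. Let $\kappa_k$ be the sum of the squares of an orthonormal basis of $\mathcal H_k\subset L^2_\nu$. We have $|u(y)|\le\sqrt{\kappa_k(y)}\|u\|$ for $u\in\mathcal H_k$. Define
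\[
\Psi_0(y)^2=2^{-N}K(y,y)+\sum_{k=0}^N2^{-k}\kappa_k(y).
\]
The function $\Psi_0$ is continuous and positive, and $\|\Psi_0\|^2\le C(N+1)$. We will show that an absolute multiple of $\Psi_0$ is a weak majorant.

\emph{Step 2: a pointwise estimate.} Let $g\in L^2_\nu$, $y\in S$ and $k\le N$. Suppose that either $g$ vanishes on $B=B_k(y,1)$, or $k=N$. We claim that
\begin{equation}\label{eq:point}
|Pg(y)|\le7\Psi_0(y)\Big(2^k\int e^{-2m\,d_k(\cdot,y)^2}\big(g^2+(Pg)^2\big)\,d\nu\Big)^{1/2}.
\end{equation}
The function $\phi(x)=\prod_{z\in Z_k}(1-\delta_z(x,y)^2)^m$ belongs to $\mathcal R_k$. It satisfies $\phi(y)=1$ and $0\le\phi\le e^{-m\,d_k(\cdot,y)^2}$. By the Christoffel--Darboux formula, the commutator $Du=\phi Pu-P(\phi u)$ has kernel
\[
a_n\big(p_{n+1}(x)p_n(x')-p_n(x)p_{n+1}(x')\big)\frac{\phi(x)-\phi(x')}{x-x'}
\]
for a constant $a_n$. For fixed $x'$ the divided difference belongs to $\mathcal R_k$. Thus $D$ takes values in $\mathcal H_k$.

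Put $u=\phi g/(1-\phi)$ outside $B$, and $u=0$ on $B$. Then $\|u\|\le2\|\phi g\|$. Since $\phi(y)=1$, we have $P((1-\phi)u)(y)=Du(y)$, and hence
\[
Pg(y)=Dg(y)+Du(y)+P(\phi g1_B)(y).
\]
Now $\|Dg\|\le\|\phi Pg\|+\|\phi g\|$ and $\|Du\|\le2\|u\|$. Therefore
\[
|Pg(y)|\le\sqrt{\kappa_k(y)}\big(\|\phi Pg\|+5\|\phi g\|\big)+\sqrt{K(y,y)}\,\|\phi g1_B\| .
\]
The last term vanishes unless $k=N$, and \eqref{eq:point} follows.

\emph{Step 3: the exceptional set.} Let $f\in L^1_\nu$, and consider the measure $\alpha=|f|\Psi_0\nu$, of total mass $|\alpha|$. Put $E=\{|Pf|>W\}$. By homogeneity in $f$ it is enough to prove $\sigma(E)\le C|\alpha|$, and we may assume $|\alpha|\le1$.

For $0\le k\le N$ and integers $R\ge1$, call $B_k(y,R)$ \emph{heavy} if
\[
\alpha(B_k(y,R))>2^Re^{9\gamma R^2}2^{-k}.
\]
Let $\Omega$ be the union of the heavy balls. Applying the covering property and \eqref{eq:volume} for each $R$, we get
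\[
\sigma(\Omega)\le\sum_{R\ge1}2^{-R}|\alpha|=|\alpha| .
\]
Let $k(y)$ be the least $k$ for which some $B_k(y,R)$ is heavy, and let $k(y)=N$ if there is none. This is a Borel function of $y$. No ball with $k=0$ is heavy, and $B_k(y,R)\subset B_{k-1}(y,R)$. So for all $y$ and all integers $R\ge1$,
\begin{equation}\label{eq:light}
\alpha(B_{k(y)}(y,R))\le2^{R+1}e^{9\gamma R^2}2^{-k(y)}.
\end{equation}

\emph{Step 4: duality.} Put $g=\operatorname{sgn}(Pf)\,W1_{E\setminus\Omega}$ and $s=\sigma(E\setminus\Omega)=\|g\|^2$. The function $h=g^2+(Pg)^2$ has $\int h\,d\nu\le2s$. Define
\[
\mathcal M(y)=2^{k(y)}\int e^{-2m\,d_{k(y)}(\cdot,y)^2}h\,d\nu .
\]
For every $y$, either $B_{k(y)}(y,1)\subset\Omega$ or $k(y)=N$. Hence \eqref{eq:point} applies, and
\begin{equation}\label{eq:dual}
s\le\int(Pf)g\,d\nu=\int f\,Pg\,d\nu\le7\int\mathcal M^{1/2}\,d\alpha .
\end{equation}

If $\mathcal M(y)>\beta>0$, then there is an integer $R\ge1$ such that
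\[
2^{k(y)}e^{-2m(R-1)^2}\int_{B_{k(y)}(y,R)}h\,d\nu>2^{-R}\beta .
\]
For each $R$ we apply the covering property to these balls, and we estimate the enlarged balls by \eqref{eq:light} with $3R$ in place of $R$. This gives
\[
\alpha\{\mathcal M>\beta\}\le\frac{2s}{\beta}\sum_{R\ge1}2^{4R+1}e^{81\gamma R^2-2m(R-1)^2}=\frac{C_1s}{\beta},
\]
where $C_1<\infty$ because $2m>81\gamma$. It follows that
\[
\int\mathcal M^{1/2}d\alpha\le\int_0^\infty\min\{|\alpha|,C_1s\,t^{-2}\}\,dt=2\sqrt{C_1s|\alpha|}.
\]
By \eqref{eq:dual}, $s\le196\,C_1|\alpha|$. Since $\sigma(E)\le s+\sigma(\Omega)$, the proof is complete.
\end{proof}

In several variables the contributions of the different scales decay geometrically, and cancellation is not needed. The next proof uses an off-diagonal estimate for $K^2$. Estimates of this kind, with the factor $|x-y|^2$, appear in the work of Berman and Ortega-Cerd\`a \cite{BO}.

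\begin{lemma}\label{lem:several}
Let $d\ge2$, let $\nu\neq0$ be absolutely continuous, and let $W\in C(S)$ be positive. Then $\Psi(y)=\int|K(x,y)|W(x)\,d\nu(x)$ is a positive weak majorant, and $\|\Psi\|\le C_d\,n^{(d-1)/2}\|W\|$.
\end{lemma}

\begin{proof}
Positivity follows from $P1=1$, and \eqref{eq:weak} from Chebyshev's inequality. Since $|K|$ is symmetric, it remains to bound $\iint|K(x,y)|f(x)f(y)\,d\nu\,d\nu$ for $f\ge0$ with $\|f\|=1$. Put $\sigma=f^2\nu$ and $M_D=\dim\Pi_D$.

We use the following fact \cite{BLYZ}. If a probability measure on $\R^M$ vanishes on all proper subspaces, then after an invertible linear change of variable the mean of $vv^T/|v|^2$ is $I/M$. Applied to the vector of monomials, it gives a basis $\zeta=(\zeta_j)$ of $\Pi_D$ such that $e=\zeta/|\zeta|$ satisfies $\int ee^Td\sigma=I/M_D$. Thus $g_D(x,y)=\langle e(x),e(y)\rangle^2$ has mean $1/M_D$ with respect to $\sigma\otimes\sigma$.

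The operator $X=\sum_je_jPe_j$ has kernel $K(x,y)\langle e(x),e(y)\rangle$. It satisfies $0\le X\le I$, has trace $M_n$, and takes values in $|\zeta|^{-1}\Pi_{n+D}$. Hence, for $1\le D\le2n$,
\[
\iint K^2(1-g_D)\,d\nu\,d\nu=\tr(X-X^2)\le M_{n+D}-M_n\le C_dDn^{d-1}.
\]
Choose $J$ with $n\le2^J<2n$. Let $E_j=\{g_{2^j}>1/2\}$ for $0\le j\le J$, and $E_{-1}=S\times S$. Then $(\sigma\otimes\sigma)(E_j)\le C_d2^{-jd}$. The sets $E_{j-1}\setminus E_j$ and $E_J$ cover $S\times S$. We apply the Cauchy--Schwarz inequality on each of them, using $\iint K^2=M_n$ on the last. The integral is at most
\[
C_d\sum_{j=0}^J\big(2^jn^{d-1}2^{-jd}\big)^{1/2}+C_d\big(n^d2^{-Jd}\big)^{1/2}\le C_d'\,n^{(d-1)/2}.\qedhere
\]
\end{proof}

We now remove absolute continuity, and place the majorants in a compact set. Let $\mathcal G\subset C(S)$ consist of the functions $\max_{q\in B}|q|$, where $B\subset\Pi_n$ is nonempty, compact, convex and symmetric. Taking Minkowski sums shows that $\mathcal G$ is a convex cone. By Blaschke's selection theorem it is closed, and its $L^1_\nu$-bounded subsets are relatively compact whenever $\nu$ is $n$-admissible.

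\begin{theorem}\label{thm:weak}
There is a constant $C_d$ such that the following holds with $A_n=C_d\sqrt{b_n}$. For $n$-admissible $\nu$ and positive $W\in C(S)$, let $\Gamma(\nu,W)$ be the set of weak majorants $\Psi\in\mathcal G$ with $\|\Psi\|\le A_n\|W\|$. Then $\Gamma(\nu,W)$ is nonempty, convex and compact. The graph of $\Gamma$ is closed with respect to weak convergence of $\nu$ and uniform convergence of $W$ and $\Psi$.
\end{theorem}

\begin{proof}
Convexity is clear. If $\nu_j\to\nu$ weakly and $\nu$ is $n$-admissible, then the Gram matrices on $\Pi_n$ converge to an invertible matrix. Hence $P_n^{\nu_j}f\to P_n^\nu f$ uniformly for continuous $f$. The measure of an open set is lower semicontinuous under weak convergence, so \eqref{eq:weak} passes to the limit, as does the norm bound. This proves closedness of the graph, and compactness follows.

Suppose that $\nu$ is absolutely continuous, and let $\Psi_1$ be given by Theorem~\ref{thm:line} or Lemma~\ref{lem:several}. Put $B=\{q\in\Pi_n:|q|\le\Psi_1\ \nu\text{-a.e.}\}$ and $\Psi=\max_{q\in B}|q|$. Then $\Psi\le\Psi_1$ on the support of $\nu$. By the Hahn--Banach theorem in $L^1_{\Psi_1\nu}$,
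\[
\inf_{Pf'=Pf}\int|f'|\Psi_1\,d\nu=\max_{q\in B}\int fq\,d\nu\le\int|f|\Psi\,d\nu .
\]
The left side of \eqref{eq:weak} depends only on $Pf$, so $\Psi\in\Gamma(\nu,W)$.

A general $\nu$ is a weak limit of absolutely continuous measures $\nu_j$ on $S$. Choose $\Psi_j\in\Gamma(\nu_j,W)$. By convergence of the Gram matrices, the corresponding sets $B_j$ are uniformly bounded. A subsequence of $\Psi_j$ therefore converges uniformly, and its limit is in $\Gamma(\nu,W)$.
\end{proof}

\section{Learning Weights for Projections on $L^p$ Spaces}\label{sec:weights}

Suppose that $(\nu,W)$ has a weak majorant $\Psi\le\Lambda W$, and let $\sigma=W^2\nu$. The operator $f\mapsto W^{-1}P(Wf)$ is an orthogonal projection on $L^2_\sigma$. By \eqref{eq:weak} it is of weak type $(1,1)$ for $\sigma$ with constant $\Lambda$. The Marcinkiewicz theorem for $p<2$, and duality for $p>2$, bound its norm on $L^p_\sigma$ by $C_p\Lambda^{2\theta}$. Equivalently,
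\begin{equation}\label{eq:marc}
\|P^\nu_nf\|_{L^p(W^{2-p}\nu)}\le C_p\Lambda^{2\theta}\|f\|_{L^p(W^{2-p}\nu)} .
\end{equation}
Given $\mu$, we thus want a function $W$ that dominates its own majorant for $\nu=W^{p-2}\mu$. We will use the Kakutani--Fan theorem \cite{Fan}: a correspondence from a nonempty compact convex subset of a Banach space to itself, with nonempty convex values and closed graph, has a fixed point.

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$ and let $\mu$ be $n$-admissible. There is a positive weight $\rho\in C(S)$, depending on $\mu$, $p$ and $n$, such that
\[
\|P_n^{\rho\mu}\|_{L^p_\mu\to L^p_\mu}\le
\begin{cases}
C_p(\log n)^\theta,& d=1,\\
C_{p,d}\,n^{(d-1)\theta},& d\ge2 .
\end{cases}
\]
The constants do not depend on $\mu$. The weight can be chosen to be a neural network with one hidden layer and any prescribed continuous nonpolynomial activation function.
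\end{theorem}

\begin{proof}
Assume $\mu(S)=1$. The set $\mathcal K=\{G\in\mathcal G:\int G\,d\mu=1\}$ is compact and convex. For $G\in\mathcal K$ put $W=1+G$ and $\nu=W^{p-2}\mu$, and assign to $G$ the set
\[
\Big\{\Psi\Big/\!\int\Psi\,d\mu\ :\ \Psi\in\Gamma(\nu,W)\Big\}\subset\mathcal K .
\]
The functions $W$ are bounded above and below uniformly in $G$. The same is then true of the denominators: from above by the norm bound, and away from zero by \eqref{eq:weak} with $f=1$ and $t=1/(2\max W)$. By Theorem~\ref{thm:weak}, the correspondence has nonempty convex values and closed graph. At a fixed point, $\Lambda G\in\Gamma(\nu,W)$ for some $\Lambda>0$. In particular,
\[
\Lambda^2\int G^2W^{p-2}d\mu\le A_n^2\int W^pd\mu .
\]
By Jensen's inequality $\int W^pd\mu\ge2^p$, so the set $\{G<1/2\}$ contributes at most $3/4$ of this integral. On its complement, $W\le3G$. Thus $\int W^pd\mu\le36\int G^2W^{p-2}d\mu$, and $\Lambda\le6A_n$. Since $\Lambda G\le\Lambda W$ and $W^{2-p}\nu=\mu$, inequality \eqref{eq:marc} gives the bound for $\rho=W^{p-2}$.

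The operator $P_n^{\rho\mu}$ depends continuously, in operator norm, on the positive weight $\rho\in C(S)$. Networks of the stated kind are dense in $C(S)$ \cite{Pin}, and the last assertion follows upon doubling the constant.
\end{proof}

\section{Obstructions to Uniformly Bounded Projections}\label{sec:lower}

Let $\lambda_{n,p}(\mu)$ be the infimum of the norms of all linear projections of $L^p_\mu$ onto $\Pi_n$. To bound it from below we first consider finitely supported measures.

\begin{definition}
An \emph{evaluation space of degree $n$} is the image in some $\R^M$ of an injective map $q\mapsto(w_jq(x_j))_{j\le M}$ on $\Pi_n$, where the nodes $x_j\in\R^d$ are distinct and the factors $w_j$ are real and nonzero. We denote by $\mathcal V_n$ the class of limits of such spaces in the respective Grassmannians.
\end{definition}

For $V\subset\R^M$, let $\lambda_p(V)$ be the least norm of a projection of $\ell^p_M$ onto $V$. For an evaluation space this is $\lambda_{n,p}(\mu)$ with $\mu=\sum|w_j|^p\delta_{x_j}$, and an affine map moves the nodes into any given open subset of $S$. By compactness, $\lambda_p$ is lower semicontinuous on the Grassmannian. Also $\lambda_p(V_0\oplus V)\ge\lambda_p(V)$ when the summands occupy disjoint sets of coordinates, which is how $\oplus$ is used below.

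\begin{lemma}\label{lem:graft}
Let $V$ be an evaluation space of degree $n$ with nodes $x_j$ and factors $w_j$. Let $\omega$ be a polynomial of degree $k$ in the first coordinate, with $k$ distinct real zeros and with $\omega(x_j)\ne0$ for all $j$. Let $F\subset\{\omega=0\}$ be a finite set such that every element of $\Pi_{n+k}$ vanishing on $F$ is divisible by $\omega$. Give the points of $F$ fixed nonzero factors, and give $x_j$ the factor $\eta w_j/\omega(x_j)$. As $\eta\to0$, the resulting evaluation spaces of degree $n+k$ converge to a space $V_0\oplus V$.
\end{lemma}

\begin{proof}
Let $U$ be a complement of $\omega\Pi_n$ in $\Pi_{n+k}$. The image of $\eta^{-1}\omega q$, for $q\in\Pi_n$, is $(0,(w_jq(x_j))_j)$. The image of $u\in U$ tends to a vector supported on $F$, which is nonzero if $u\ne0$. The limiting map is thus injective and has the stated image.
\end{proof}

A sufficiently large grid in each hyperplane of $\{\omega=0\}$ gives such a set $F$. In particular, $\sup_{V\in\mathcal V_n}\lambda_p(V)$ is nondecreasing in $n$.

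We now describe the example on the line. Fix $N\ge2$ and $a>1$. Let $\xi_1,\dots,\xi_N$ be the coordinates on $\Sigma=\{\pm1,\pm a\}^N$. We give $\Sigma$ the probability measure under which they are independent and symmetric, with $\mathbb P(|\xi_k|=a)=1/N$. A word $I$ of length $0\le|I|<N$ is identified with the set of sequences that begin with it. Put
\[
\xi_I=1_I\,\xi_{|I|+1},\qquad r_I=\xi_I1_{\{|\xi_I|=1\}},\qquad s_I=\xi_I-r_I .
\]
The functions $1$, $r_I$, $s_I$ are mutually orthogonal. Let $Y$ be the span of $1$ and all the $\xi_I$.

\begin{lemma}\label{lem:walk}
Let $d=1$ and $n=(4^N-1)/3$. For every nowhere vanishing function $w$ on $\Sigma$, the space $wY\subset\R^\Sigma$ belongs to $\mathcal V_n$.
\end{lemma}

\begin{proof}
For a word $I=(v_1,\dots,v_k)$ with $0\le k\le N$, put $x_I=\sum_{j\le k}\eta^j/v_j$. These points are distinct for small $\eta>0$. The nodes are the $x_v$ with $v\in\Sigma$. The polynomial $Q(x)=\prod_{|I|<N}(x-x_I)$ has degree $n$, and $\Pi_n/Q$ has the basis consisting of $1$ and the functions $\eta^{|I|+1}/(x-x_I)$, $|I|<N$.

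If $v$ begins with $I$, then $\eta^{|I|+1}/(x_v-x_I)\to v_{|I|+1}$ as $\eta\to0$. Otherwise $|x_v-x_I|\ge c\eta^{|I|}$ and the limit is $0$. So this basis, evaluated at the nodes, converges to the basis $1,\xi_I$ of $Y$. It remains to take the factors $w(v)/Q(x_v)$.
\end{proof}

In several variables the limits contain graphs of Hadamard matrices.

\begin{lemma}\label{lem:hadamard}
Let $d\ge2$, let $L$ be a power of $2$, and put $n=3(d-1)L$ and $J=L^{d-1}$. There is an orthogonal $J\times J$ matrix $H$ with entries $\pm J^{-1/2}$ such that $V_0\oplus\{(x,Hx):x\in\R^J\}\in\mathcal V_n$ for some $V_0$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of exponents of the monomials in $\Pi_n$. For $\beta\in(\frac12\mathbb Z)^d$, let $F(\beta)$ be the set of points of $\mathbb Z^d$ nearest to $\beta$. If $F(\beta)\subset\Delta$ and $u\in(\R\setminus\{0\})^d$, we call
\[
c\longmapsto\sum_{\alpha\in F(\beta)}c_\alpha u^\alpha\qquad(c\in\R^\Delta)
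\]
a \emph{face functional}. Parametrize $\Pi_n$ by $q(x)=\sum c_\alpha\eta^{|\alpha|^2}x^\alpha$, where $|\cdot|$ is the Euclidean norm. At the node $x=(u_j\eta^{-2\beta_j})_j$,
\[
\eta^{|\beta|^2}q(x)=\sum_\alpha c_\alpha u^\alpha\eta^{|\alpha-\beta|^2}.
\]
After division by the lowest power of $\eta$, this tends to the face functional as $\eta\to0$. Different pairs $(\beta,u)$ give different nodes for small $\eta$.

Let $\mathcal C$ and $\mathcal O$ be finite lists of face functionals, coming from distinct pairs, such that $c\mapsto(\mathcal Cc,\mathcal Oc)$ is injective. We have shown that $\{(t\,\mathcal Cc,\mathcal Oc):c\in\R^\Delta\}\in\mathcal V_n$ for every $t>0$. Letting $t\to\infty$, we obtain
\[
\mathcal C(\R^\Delta)\oplus\mathcal O(\ker\mathcal C)\in\mathcal V_n .
\]

We regard the last coordinate of $\alpha$ as time. A face functional on an edge in the time direction can impose that two coefficients be equal, or opposite. On a unit square spanned by a space direction and time, a face functional is a multiple of
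\[
(c_{00}+uc_{10})+v(c_{01}+uc_{11}),\qquad u,v\ne0,
\]
where the second index is time. A nondiagonal $2\times2$ reflection $G$ has eigenvectors $(1,u_\pm)$, with $u_\pm\ne0$, for the eigenvalues $\pm1$. The two functionals with $(u,v)=(u_\pm,\mp1)$ vanish exactly when $(c_{01},c_{11})^T=G(c_{00},c_{10})^T$.

Call a block diagonal matrix a \emph{layer} if its blocks are signs or $2\times2$ reflections. Every orthogonal $L\times L$ matrix is a product of $2L$ layers. This is parallel Givens elimination \cite{SK}: the entry $(i,j)$, $i>j$, is annihilated by a reflection of rows $i-1$ and $i$ at step $L-i+2j-1$, and a diagonal matrix of signs remains.

Let $H_L$ be a normalized Hadamard matrix of order $L$, and $H=H_L^{\otimes(d-1)}$. Put $\tau=2(d-1)L$. The box $\{0,\dots,L-1\}^{d-1}\times\{0,\dots,\tau\}$ lies in $\Delta$. We choose $\mathcal C$ to impose that $c$ vanish outside the box, and that successive time slices be obtained by applying the layers of $H_L$ in the first space direction, then in the second, and so on. We let $\mathcal O$ list the coefficients in the box at times $0$ and $\tau$. An element of $\ker\mathcal C$ is determined by its initial slice $x$, which is arbitrary, and its final slice is $Hx$. This proves the lemma.
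\end{proof}

\begin{theorem}\label{thm:lower}
Let $1<p<\infty$, and put
\[
\ell_n=(\log n)^{\theta/2}\quad(d=1),\qquad \ell_n=n^{(d-1)\theta}\quad(d\ge2).
\]
There is $c=c_{p,d}>0$ with the following properties.
\begin{enumerate}
\item For every $n$ there is a finitely supported $n$-admissible measure $\mu$ with $\lambda_{n,p}(\mu)\ge c\ell_n$.
\item The probability measures on $S$ that are $n$-admissible for all $n$, and satisfy $\lambda_{n,p}(\mu)\ge c\ell_n$ for infinitely many $n$, form a residual set in the weak topology.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $p\ne2$. By Lemma~\ref{lem:graft}, it suffices to prove (1) along a sequence of degrees with bounded consecutive ratios. Small degrees are covered by the trivial bound $\lambda_{n,p}\ge1$.

\emph{The case $d=1$, $p>2$.} We use Lemma~\ref{lem:walk} with $w(v)=\mathbb P(v)^{1/p}$ and $a=N^{1/4+1/(2p)}$. Let $Q$ be a projection of $L^p(\Sigma)$ onto $Y$, of norm $\lambda$. Let $c_I(f)$ be the coefficient of $\xi_I$ in $Qf$. The function $c_I(f)\xi_I$ is $1_I$ times a martingale difference of $Qf$, so its norm is at most $2\lambda\|f\|_p$. Since $\|\xi_I\|_p\ge aN^{-1/p}\|r_I\|_p$, we get
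\[
|c_I(r_I)|\le2\lambda N^{1/p}/a=2\lambda N^{-\theta/2}.
\]
Suppose $\lambda\le N^{\theta/2}/4$. Then $c_I(s_I)=1-c_I(r_I)\ge1/2$ for every $I$. For independent random signs $\epsilon_I$, put $f=\sum\epsilon_Is_I$ and $g=\sum\epsilon_Ir_I$. By orthogonality, the average of $\langle Qf,g\rangle$ over the signs is
\[
\sum_Ic_I(s_I)\|r_I\|_2^2\ge\frac{N-1}{2}.
\]
For every choice of signs, $\|g\|_{p'}\le\|g\|_2\le\sqrt N$, where $p'$ is the conjugate exponent. Also $|f|\le aB$, where $B=\#\{k:|\xi_k|=a\}$. Since $\mathbb Ee^B\le e^{e-1}$, we have $\|f\|_p\le C_pa$. Hence $N/4\le C_p\lambda a\sqrt N$, that is, $\lambda\ge N^{\theta/2}/(4C_p)$. In either case $\lambda\ge c_pN^{\theta/2}$.

\emph{The case $d=1$, $p<2$.} The previous case gives an evaluation space $V$ of degree $n=(4^N-1)/3$, with $M=4^N$ nodes, such that $\lambda_{p'}(V)\ge cN^{\theta/2}$. Let $R(x)=\prod(x-x_j)$. We have $\sum u(x_j)/R'(x_j)=0$ for $\deg u\le M-2$. Counting dimensions, $V^\perp$ is the evaluation space of degree $M-n-2$ with factors $1/(w_jR'(x_j))$. If $Q$ projects onto $V^\perp$, then $I-Q^T$ projects onto $V$. Thus $\lambda_{p'}(V)\le1+\lambda_p(V^\perp)\le2\lambda_p(V^\perp)$.

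\emph{The case $d\ge2$.} A projection of norm $\lambda$ onto the graph in Lemma~\ref{lem:hadamard} has the form $(x,y)\mapsto(Ax+By,H(Ax+By))$, with $A+BH=I$. The matrices $HA$ and $B$ have norm at most $\lambda$ on $\ell^p_J$. Their columns therefore have $\ell^p$ norm at most $\lambda$, and their rows have $\ell^{p'}$ norm at most $\lambda$. By H\"older's inequality, the absolute values of the entries of each matrix sum to at most $\lambda J^{3/2-\theta}$. Hence
\[
J=\tr(H^T\cdot HA)+\tr(BH)\le2\lambda J^{1-\theta},
\]
and $\lambda\ge J^\theta/2$. This proves (1).

\emph{Proof of (2).} The $n$-admissible measures form an open set, on which $\lambda_{n,p}$ is lower semicontinuous. Indeed, let $\mu_j\to\mu$, and let $Q_j$ be projections of $L^p_{\mu_j}$ onto $\Pi_n$ of norm at most $\lambda$. They are uniformly bounded as maps $C(S)\to\Pi_n$, so a subsequence converges pointwise on $C(S)$. The limit extends to a projection of $L^p_\mu$ of norm at most $\lambda$.

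Thus the set $\mathcal U_{n_0}$ of probability measures that, for some $n\ge n_0$, are $n$-admissible with $\lambda_{n,p}>c'\ell_n$ is open. We show that it is dense for small $c'=c'_{p,d}$.

Take a finitely supported probability measure. Its atoms lie on $k$ hyperplanes orthogonal to the first axis. Choose $n\ge\max(k,n_0)$, and add atoms of arbitrarily small mass on these hyperplanes to obtain a set $F\subset S$ as in Lemma~\ref{lem:graft}. Move the example of degree $n$ from (1) into $S$, away from the hyperplanes, and apply that lemma with small $\eta$. After normalization we obtain an $(n+k)$-admissible measure, as close as we wish to the given one, with $\lambda_{n+k,p}\ge c\ell_n/2>c'\ell_{n+k}$. The intersection of the sets $\mathcal U_{n_0}$ is therefore residual.
\end{proof}

\begin{remark}
Let $p\neq2$ and let $\mu$ be as in (2). By the Banach--Steinhaus theorem, for every sequence of bounded projections $Q_n$ onto $\Pi_n$ there is $f\in L^p_\mu$ for which $Q_nf$ is unbounded. In particular, no algebraic basis of the polynomials in which each $\Pi_n$ is spanned by an initial segment is a Schauder basis of $L^p_\mu$. For such graded bases, the boundedness assumption of \cite{Zap} fails for every weight, whether positive or signed.

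Nonlinear maps do not help. A finite dimensional subspace that is the range of a $\lambda$-Lipschitz retraction of a Banach space is also the range of a linear projection of norm at most $\lambda$ \cite[Chapter 7]{BL}. So the same lower bounds hold for the Lipschitz constant of any map $L^p_\mu\to\Pi_n$ that fixes $\Pi_n$.
\end{remark}

\section{Least Squares Projections for Banach Valued Functions}\label{sec:vector}

When an operator depends on parameters, one often applies the least squares projection in the parameters to a function with values in a Banach space. The measure is then prescribed, and there is no weight to learn. For values in $\ell^p$ we obtain the exact order in every dimension.

\begin{theorem}\label{thm:vector}
Let $1<p<\infty$, and let $P_n^\nu$ act coordinatewise on $L^2_\nu(\ell^p)$. Then, with constants depending only on $p$ and $d$,
\[
\sup_\nu\|P^\nu_n\|_{L^2_\nu(\ell^p)\to L^2_\nu(\ell^p)}\asymp
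\begin{cases}(\log n)^\theta,&d=1,\\ n^{(d-1)\theta},&d\ge2,\end{cases}
\]
where the supremum is over all $n$-admissible measures.
\end{theorem}

\begin{proof}
By duality the norms for $p$ and $p'$ coincide. For the upper bound let $p<2$, and let $W_0\in C(S)$ be positive with $\|W_0\|_{L^2_\nu}=1$. The correspondence $G\mapsto(2A_n)^{-1}\Gamma(\nu,W_0+G)$ maps $\{G\in\mathcal G:\|G\|_{L^2_\nu}\le1\}$ into itself, and so has a fixed point. The function $W=W_0+G$ has $\|W\|_{L^2_\nu}\le2$, and \eqref{eq:marc} holds with $\Lambda=2A_n$. Summing over the coordinates and using H\"older's inequality, we obtain
\[
\int\|PF\|_{\ell^p}^pW_0^{2-p}d\nu
\le Cb_n^{p\theta}\int\|F\|_{\ell^p}^pW^{2-p}d\nu
\le C'b_n^{p\theta}\|F\|^p_{L^2_\nu(\ell^p)} .
\]
The supremum of the left side over $W_0$ is $\|PF\|^p_{L^2_\nu(\ell^p)}$.

For the lower bound, consider the norm on $\ell^2_M(\ell^p)$ of the Euclidean projection onto $V\subset\R^M$. For an evaluation space it is the norm in the statement, with $\nu=\sum w_j^2\delta_{x_j}$. It is continuous in $V$, and does not decrease when $V$ is replaced by $V_0\oplus V$. By Lemma~\ref{lem:graft}, it suffices to test the spaces of Lemmas~\ref{lem:walk} and~\ref{lem:hadamard}.

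For $d=1$ take $p>2$, $a=\sqrt N$ and $w(v)=\mathbb P(v)^{1/2}$. The orthogonal projection onto $Y$ sends $r_I$ to $t\xi_I$, with $t=(N-1)/(2N-1)\ge1/3$. The function $F=(\xi_k1_{\{|\xi_k|=1\}})_{k\le N}$ has $\ell^p$ norm at most $N^{1/p}$ everywhere. Its projection $t(\xi_k)_{k\le N}$ has $\ell^p$ norm at least $\sqrt N/3$ with probability at least $1-e^{-1}$. The norm of the projection is thus at least $cN^\theta$.

For $d\ge2$ take $p<2$. The orthogonal projection onto the graph of $H$ sends $(x,0)$ to $\frac12(x,Hx)$. Let $F$ take the $J$ unit vectors of $\ell^p_J$ as its values on the first block of coordinates, and let it vanish on the second. On the second block, the values of its projection are the rows of $H/2$. These have $\ell^p$ norm $J^\theta/2$, which completes the proof.
\end{proof}

The upper bound was deduced from Theorem~\ref{thm:weak} in the form $C_pA_n^{2\theta}$. Therefore the order $\sqrt{b_n}$ in that theorem, and in particular the factor $\sqrt{\log n}$ on the line, cannot be improved.

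\section{Projected Equations for Fixed Points}\label{sec:fixed}

We return to the equation $T(x)+f=x$ in $X=L^p_\mu$, where $\mu$ is $n$-admissible for all $n$. Let $P_n$ be the projections of Theorem~\ref{thm:upper}, and let $E_n(x)$ be the distance in $X$ from $x$ to $\Pi_n$. Then
\begin{equation}\label{eq:lebesgue}
\|x-P_nx\|\le C_{p,d}\,b_n^\theta E_n(x).
\end{equation}
We insert this bound in the classical perturbation argument for Galerkin's method \cite{KVZ}.

\begin{hypothesis}\label{hyp}
The equation has a solution $x^*$, and the following conditions hold.
\begin{enumerate}
\item $T$ is continuously Fr\'echet differentiable on a neighborhood $U$ of $x^*$, and $I-T'(x^*)$ is invertible.
\item $b_n^\theta E_n(x^*)\to0$.
\item $b_n^\theta E_n(T'(x)h)\to0$ uniformly for $x\in U$ and $\|h\|\le1$.
\end{enumerate}
\end{hypothesis}

On the line, Jackson's theorem gives (2) and (3) for every $\mu$ if $x^*$ and the functions $T'(x)h$ lie in a bounded subset of a H\"older space of any positive order.

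\begin{theorem}
Under Hypothesis~\ref{hyp} there is $r>0$ such that, for all large $n$, the equation $P_nT(x)+P_nf=x$ has exactly one solution $x_n$ with $\|x_n-x^*\|\le r$. Moreover,
\[
\|x_n-x^*\|\le C_{p,d}\,\|(I-T'(x^*))^{-1}\|\,b_n^\theta E_n(x^*)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Put $A=(I-T'(x^*))^{-1}$. The solutions are the fixed points of $\Phi_n(x)=x-A(x-P_nT(x)-P_nf)$. We have
\[
\Phi_n'(x)=A\big(T'(x)-T'(x^*)\big)-A(I-P_n)T'(x).
\]
By (1), the first term has norm at most $1/4$ on some closed ball of radius $r$ around $x^*$ contained in $U$. By (3) and \eqref{eq:lebesgue}, so does the second for large $n$. Furthermore, $\Phi_n(x^*)-x^*=-A(x^*-P_nx^*)$, which tends to zero by (2). For large $n$, then, $\Phi_n$ is a contraction of the ball into itself. Its fixed point satisfies $\|x_n-x^*\|\le2\|A\|\,\|x^*-P_nx^*\|$, and \eqref{eq:lebesgue} gives the estimate.
\end{proof}

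\section{Conclusions and Open Problems}\label{sec:end}

For $p\ne2$, uniform boundedness of the projections onto $\Pi_n$ is a restriction on the measure, and a generic measure violates it regardless of the weight. On the other hand, a positive weight chosen for each degree always limits the growth to $(\log n)^\theta$ on the line, and to the optimal order $n^{(d-1)\theta}$ in several variables. This suffices for the convergence of projected equations under Hypothesis~\ref{hyp}.

One gap remains in Table~\ref{tab}. For $d=1$ we have proved
\[
c_p(\log n)^{\theta/2}\le\sup_\mu\lambda_{n,p}(\mu)\le C_p(\log n)^\theta,
\]
and we have not determined the exact exponent. Theorem~\ref{thm:vector} shows that the gap cannot be closed by improving Theorem~\ref{thm:weak}. We also do not know whether weighted orthogonal projections have the same worst case order as arbitrary ones on the line.

Finally, our weights come from a fixed point theorem, and we have not given an algorithm for computing them. The majorant in the proof of Theorem~\ref{thm:line} is explicit in terms of quantiles and finitely many Gram matrices. It would be interesting to know whether iterating this construction gives a convergent training procedure.

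\end{document}
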